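# Learning optimal life-cycle consumption from elders of the same rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

I show that a succession of mortal, backward-looking agents can approach the fully rational solution of a life-cycle consumption problem with liquidity constraints, although none of them holds a consumption function, a value function, or a forecast. Each agent takes a saving target from the elders who had her income state and wealth rank. She follows it, subject to consumption rising with wealth and staying above a floor, and passes it on corrected by her realized Euler equation error. Preferences are common and concave, prices are exogenous, and shocks are bounded, idiosyncratic, and driven by a $K$-state Markov chain. With a gain of order $\epsilon$ and at least $K/\epsilon^2$ agents per cohort, the expected welfare loss per period, averaged over any $1/\epsilon^2$ or more consecutive cohorts, is $O(\epsilon)$. The constant depends only on bounds on saving and on Euler errors. A variant based on static matching brings every sufficiently late cohort close to the optimum of any smooth concave finite-horizon program on a cube with finite Markov shocks. It requires large cohorts, but their size does not depend on the horizon.

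*Key Words:* Social learning, bounded rationality, life-cycle saving, Euler equation, dynamic programming, matching

*JEL classification:* C6, D8, D9, E21

## 1 Introduction

The theory of life-cycle saving asks a household to solve a nonlinear stochastic dynamic program. The usual defense of this assumption is that people learn. That defense is weak here, because a person is thirty only once and retires only once. Allen and Carroll (2001) found that trial and error is far too slow even in a stationary problem, and pointed to social learning as a way out. In experiments, subjects do save better after learning from their predecessors (Ballinger, Palumbo and Wilcox, 2003; Brown, Chua and Camerer, 2009). What has to be passed on, and to whom, for a society to reach the rational solution?

Howitt and Özak (2009) and Özak (2013) propose that agents react to *regret*, the realized error in their Euler equation. Their agents adjust a rule that is linear in wealth, so the most they can hope for is the best linear rule. Özak's analytical treatment relies on stationarity, and he studies fixed finite lifetimes by simulation. He suggests that agents of different ages might teach each other (his footnote 12). He also suggests that regret may work in other dynamic programs, while doubting that the fully rational solution can be learned outside special cases.

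In this paper I take up both suggestions and show that the fully rational solution can be approached. An agent inherits a single number, a saving target, from the elders who stood where she now stands in the wealth distribution. One period later she adds a multiple of her regret to it and passes it on. No individual carries a rule. The dependence of saving on wealth comes from who listens to whom.

Theorem 4.1 bounds the welfare loss of this society relative to an agent who knows the model and solves it exactly. The bound is explicit and holds for finite populations and arbitrary initial advice. It allows life-cycle income, persistent shocks, and random returns. Theorem 5.3 replaces ranking by a static matching of agents to advice, and covers smooth concave programs with any number of stocks. One application is life-cycle portfolio choice without short sales.

The main difficulty is that ranks are endogenous. A learner and a rational agent with the same income history will in general have different ranks, so comparing the two gives no fixed target for the advice to approach. I compare whole cohorts instead, and pair learners with rational agents anew at every age. The rearrangement inequality shows that each change of partners has the right sign.

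Earlier results give the learner more structure. Lettau and Uhlig (1999) have agents score a finite set of rules, and show that they may select a suboptimal one. Evans and McGough (2018) obtain optimality for agents who forecast shadow prices in linear-quadratic problems. Outside economics, Nascimento and Powell (2013) and Liang et al. (2026) learn value functions, and Kratsios et al. (2026) optimize over a dictionary of path features.

The closest methods take gradient steps on individual decisions. Carpentier, Cohen and Dallagi (2009) do so on a set of scenarios, using regression to approximate conditional expectations. Zhang and Jaillet (2025) index decisions by complete histories and sample from conditional distributions. For per-period accuracy $\epsilon$ and horizon $T$, their cost bound is of order $T\min\{e^{C/\epsilon^2},(C/\epsilon)^{2T}\}$. They allow arbitrary dependence and high dimension, which I do not. For Markov problems of fixed dimension, my schemes need a number of lives that is polynomial in $1/\epsilon$, with no regression and no simulator.

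Several ingredients are borrowed. The regret signal is that of Howitt and Özak, although I use none of their results. The idea that saving depends on rank goes back to Duesenberry (1949). Sorting parallel chains at each date is used in simulation by L'Ecuyer, Lécot and Tuffin (2008), and the use of quantile functions is in the spirit of McCann's (1997) displacement convexity. The telescoping step is that of Zinkevich (2003). The use of a logarithmic barrier to turn small gradients into near-optimality follows Agarwal et al. (2021).

Section 2 describes the consumption problem and section 3 the learning scheme. Section 4 proves the welfare bound. Section 5 treats changing environments, infinite lives, and general concave programs, and section 6 concludes. The remaining proofs are in the appendix.

## 2 The model

An agent lives at ages $t=1,\dots,T$. Her exogenous state $z_t$ lies in a set $Z$ with $K$ elements, and $z_0$ is the same for everyone. Given her past, her state, income and gross return $(z_t,y_t,R_t)$ have distribution $\Gamma_t(\cdot\mid z_{t-1})$. Her wealth $w_t$, saving $s_t$ and consumption $c_t$ satisfy

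$$
w_t=R_ts_{t-1}+y_t,\qquad c_t=w_t-s_t>0,\qquad 0\le s_t\le D,\qquad s_0=s_T=0. \tag{2.1}
$$

Her lifetime utility is $U=\sum_{t=1}^T\beta^{t-1}u(c_t)$, where $\beta\in(0,1]$.

**Assumption A.** The function $u:(0,\infty)\to\mathbb R$ is increasing, strictly concave and continuously differentiable, with $u'(0+)=\infty$. Moreover $0<\underline y\le y_t\le\bar y<\infty$ and $0\le R_t\le\bar R<\infty$.

The distributions may change with age in any way and need not have densities. The ceiling $D$ does not affect the optimum once it exceeds the largest amount a rational agent would save.

Backward induction gives concave value functions and a unique optimal saving rule $\sigma_t(w,z)$. This rule is nondecreasing in $w$, because $u(w-s)$ has strictly increasing differences and the feasible interval grows with $w$. Let $V^*$ be the maximal expected lifetime utility.

Cohorts $g=1,2,\dots$ are born one period apart, and each has $N$ members. Shocks are independent across people. Within a period, older cohorts act first. When cohort $g$ is under discussion, $\mathcal F_t$ denotes the information in its shocks up to age $t$ together with all shocks of earlier cohorts.

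Let $\bar U_g$ be the average lifetime utility in cohort $g$. Its *loss per period* is

$$
\ell_g=\frac{V^*-E\bar U_g}{H},\qquad H=\sum_{t=1}^T\beta^{t-1}.
$$

Given $\mathcal F_t$, an agent's next shock still has law $\Gamma_{t+1}(\cdot\mid z_t)$. Hence no feasible plan adapted to $(\mathcal F_t)$ yields more than $V^*$, and $\ell_g\ge0$.

## 3 Learning

Fix a gain $\kappa>0$ and consumption floors $\underline c_t\in(0,\underline y]$ such that

$$
u'(\underline c_t)\ \ge\ \beta\,E[R_{t+1}\mid z_t=z]\;u'(\underline c_{t+1})\qquad\text{for all } z \text{ and } t<T. \tag{3.1}
$$

Such floors exist because $u'(0+)=\infty$. If agents are impatient, in the sense that $\beta E[R_{t+1}\mid z_t]\le1$, one can take $\underline c_t=\underline y$.

*Group* $(t,z)$ consists of the members of a cohort who are in state $z$ at age $t$. At age $T$ everyone consumes her wealth. For $t<T$, each group inherits a nonempty finite list of numbers in $[0,D]$, its *advice*. The first cohort's lists are arbitrary. I identify a list of $m$ numbers with the nondecreasing step function on $(0,1]$ that equals the $j$-th smallest entry on $((j-1)/m,j/m]$.

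A group with $n\ge1$ members and advice $a(\cdot)$ takes three steps.

**Listening.** The members line up by wealth, $w_1\le\dots\le w_n$, with ties broken by name. The member of rank $r$ receives the target

$$
a_r=n\int_{(r-1)/n}^{r/n}a(p)\,dp .
$$

If the list has $n$ entries, this is simply the $r$-th smallest.

**Consuming.** Following the target would mean consuming $w_r-a_r$. Start with each member in a block of her own. Whenever the members of a block would consume more than those of the next richer block, the two blocks merge and all their members adopt the average. This is the pool-adjacent-violators procedure. It ends at the nondecreasing vector $\hat c$ whose partial sums form the greatest convex minorant of the partial sums of $w-a$ (Barlow et al., 1972, ch. 1). Member $r$ then chooses

$$
c_r=\max\{\hat c_r,\underline c_t\},\qquad s_r=w_r-c_r .
$$

No goods change hands: each agent adjusts her own saving. Lemma A.1 shows that these choices are feasible.

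**Advising.** One period later, after consuming, an agent $i$ who had received the target $a^i_t$ computes her regret

$$
\delta^i_t=\beta R^i_{t+1}u'(c^i_{t+1})-u'(c^i_t)
$$

and announces

$$
\min\Big\{D,\ \max\{0,\ a^i_t+\kappa\,\delta^i_t\}\Big\}. \tag{3.2}
$$

The $n$ announcements are the advice for group $(t,z)$ of the next cohort. If a group is empty, its list is handed on unchanged.

An agent thus evaluates only the marginal utilities she experiences, and transmits one number. The distribution of shocks enters only through the choice of the floors and the ceiling. Regret is bounded:

$$
|\delta^i_t|\le L\equiv\max\{1,\beta\bar R\}\,\max_t u'(\underline c_t).
$$

## 4 Convergence and Optimality

**Theorem 4.1.** *Under assumption A, for any initial advice and any $G$ consecutive cohorts that follow the scheme of section 3,*

$$
\frac1G\sum_g\ell_g\ \le\ \frac{D^2}{2\kappa G}+\frac{\kappa L^2}{2}+\frac32\,LD\sqrt{\frac KN}+\frac{KD^2}{4\kappa N}. \tag{4.1}
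$$

*In particular, if $\kappa=\epsilon D/L$, $G\ge\epsilon^{-2}$ and $N\ge K\epsilon^{-2}$, the average loss is at most $3\epsilon LD$.*

*Proof.* Fix a cohort and write $\lambda^i_t=u'(c^i_t)$. Within a group, $\lambda^i_t$ is nonincreasing in rank. I use two facts from the appendix. Lemma A.1 gives $0\le s^i_t\le D$. Lemma A.2 shows that departures from the targets go, on average, in the direction of regret:

$$
E\Big[\sum_{i\in\text{group }(t,z)}\delta^i_t\,(s^i_t-a^i_t)\ \Big|\ \mathcal F_t\Big]\ge0 . \tag{4.2}
$$

*Step 1: a shadow cohort.* Introduce $N$ *shadows* who follow the rules $\sigma_t$. At age $0$ pair them with the learners in any way. At age $t$, give each shadow the shock $(z_t,y_t,R_t)$ of her current partner. Each state then contains as many shadows as learners. Within each state, dissolve the pairs and pair the learner of wealth rank $r$ with the shadow of wealth rank $r$.

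Partners always share their state, and the pairing that allocates the age-$t$ shocks is $\mathcal F_{t-1}$-measurable. So, given $\mathcal F_{t-1}$, the shadows' shocks are independent and each has the correct law. The shadows therefore lead $N$ independent rational lives, each with expected utility $V^*$.

*Step 2: comparing the cohorts.* Let $\tilde w^i_t,\tilde c^i_t,\tilde s^i_t$ refer to the partner of learner $i$ after the new pairing at age $t$. Her previous partner has wealth $R^i_t\tilde s^i_{t-1}+y^i_t$. Within each group, the new pairing puts these wealth levels in increasing order of the learners' ranks, while $\lambda^i_t$ is in decreasing order. The rearrangement inequality gives

$$
\sum_i\lambda^i_t\tilde w^i_t\le\sum_i\lambda^i_t\,(R^i_t\tilde s^i_{t-1}+y^i_t).
$$

Together with the concavity of $u$ and (2.1), this yields

$$
\sum_i\big[u(\tilde c^i_t)-u(c^i_t)\big]\le\sum_i\lambda^i_t(\tilde c^i_t-c^i_t)
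\le\sum_i\lambda^i_tR^i_t(\tilde s^i_{t-1}-s^i_{t-1})-\sum_i\lambda^i_t(\tilde s^i_t-s^i_t).
$$

Multiply by $\beta^{t-1}$ and sum over $t$. Since nobody saves at ages $0$ and $T$,

$$
H\ell_g\le\sum_{t<T}\beta^{t-1}\,E\,\frac1N\sum_i\delta^i_t(\tilde s^i_t-s^i_t). \tag{4.3}
$$

*Step 3: a fixed target.* Let $\pi_{tz}=P(z_t=z)$. Let $Q_{tz}:(0,1]\to[0,D]$ be the quantile function of a rational agent's saving at age $t$ given $z_t=z$, with $Q_{tz}=0$ if $\pi_{tz}=0$. Neither depends on the cohort.

Fix a group with $\pi_{tz}>0$, drop the subscripts, and let $n$ be its size. View $\delta$, $s$ and $\tilde s$ as step functions of rank on $(0,1]$, all equal to zero if $n=0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. The group's contribution to the average in (4.3) is

$$
\frac nN\langle\delta,\tilde s-s\rangle\le\frac nN\,L\,\|\tilde s-Q\|_1+\Big|\frac nN-\pi\Big|LD+\pi\langle\delta,Q-s\rangle. \tag{4.4}
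$$

Since $\sigma_t$ is nondecreasing in wealth, $\tilde s$ is, given $n\ge1$, the empirical quantile function of $n$ independent draws from the law with quantile function $Q$. The $L^1$ distance between two quantile functions equals that between their distribution functions. The empirical distribution function has standard deviation at most $1/(2\sqrt n)$ at each point of $[0,D]$. Thus $E[\|\tilde s-Q\|_1\mid n]\le D/(2\sqrt n)$.

Also $n$ is binomial with parameters $N$ and $\pi$, so $E\sqrt n\le\sqrt{N\pi}$ and $E|n/N-\pi|\le\sqrt{\pi/N}$. The first two terms on the right of (4.4) therefore have total expectation at most $\frac32LD\sqrt{\pi/N}$.

*Step 4: the distance from advice to target.* Let $a$ be the advice the group receives and $a'$ the advice it leaves. Let $P$ be the orthogonal projection that averages over the $n$ rank intervals, or the identity if $n=0$. The members' targets are $Pa$, so (4.2) gives

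$$
E\langle\delta,Q-s\rangle\le E\langle\delta,Q-Pa\rangle .
$$

The function $a'$ is obtained from $Pa+\kappa\delta$ by truncating to $[0,D]$ and sorting. Truncation does not increase the distance to $Q$, which takes values in $[0,D]$. By the rearrangement inequality, neither does sorting, since $Q$ is nondecreasing. Hence

$$
\|a'-Q\|^2\le\|Pa-Q\|^2-2\kappa\langle\delta,Q-Pa\rangle+\kappa^2L^2 .
$$

Suppose $n\ge1$. The oscillations $d_r$ of $Q$ on the rank intervals sum to at most $D$, so $\|Q-PQ\|^2\le\sum_r d_r^2/(4n)\le D^2/(4n)$. Therefore

$$
\|Pa-Q\|^2=\|P(a-Q)\|^2+\|Q-PQ\|^2\le\|a-Q\|^2+\frac{D^2}{4n}.
$$

For a binomial variable, $E[\mathbb I_{n\ge1}/n]\le2E[1/(n+1)]\le2/(N\pi)$. It follows that

$$
\pi E\langle\delta,Q-s\rangle\le\frac{\pi}{2\kappa}E\big[\|a-Q\|^2-\|a'-Q\|^2\big]+\frac{\pi\kappa L^2}{2}+\frac{D^2}{4\kappa N}.
$$

Let $a^g$ denote all the advice received by cohort $g$, and define

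$$
\Psi(a)=\frac1H\sum_{t<T}\beta^{t-1}\sum_z\pi_{tz}\|a_{tz}-Q_{tz}\|^2\in[0,D^2].
$$

Sum the preceding bounds over groups and use $\sum_z\sqrt{\pi_{tz}}\le\sqrt K$. Then (4.3) becomes

$$
\ell_g\le\frac{E\Psi(a^g)-E\Psi(a^{g+1})}{2\kappa}+\frac{\kappa L^2}2+\frac32LD\sqrt{\frac KN}+\frac{KD^2}{4\kappa N}. \tag{4.5}
$$

Averaging over $G$ consecutive cohorts gives (4.1). With the stated parameters, its four terms add up to at most $\frac{11}4\epsilon LD$. ∎

The length of life enters (4.1) only through $L$ and $D$. Since losses are nonnegative, a small average means that most cohorts have a small loss. Small losses also imply nearly rational consumption.

**Corollary 4.2.** *Suppose in addition that $u(c)+\mu c^2/2$ is concave on $(0,\bar RD+\bar y]$ for some $\mu>0$, as holds under constant relative risk aversion. Let $c^{*i}_t$ be what agent $i$ of cohort $g$ would have consumed, given her own shocks, had she been rational from birth. Then*

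$$
\frac1H\sum_t\beta^{t-1}E\,\frac1N\sum_i(c^i_t-c^{*i}_t)^2\le\frac{2\ell_g}{\mu}.
$$

*Proof.* Call the left side $W$. For $\theta\in(0,1)$ the plans $(1-\theta)c^{*i}+\theta c^i$ are feasible and adapted. Hence

$$
V^*\ge(1-\theta)V^*+\theta E\bar U_g+\tfrac\mu2\theta(1-\theta)HW .
$$

Rearrange, divide by $\theta$, and let $\theta\to0$. ∎

## 5 Extensions and Variations

### 5.1 Changing environments and infinite lives

With a constant gain the society keeps adapting, even to changes nobody has announced. Let cohort $g$ face its own distributions $\Gamma^g_t$. Assume this sequence is deterministic and satisfies assumption A and (3.1) with common constants and floors. Measure $\ell_g$ against a rational agent who knows from birth the distributions of cohort $g$. With $\pi^g$ and $Q^g$ defined as in step 3, put

$$
\Delta_g=\max_{t<T}\sum_z\Big(|\pi^{g+1}_{tz}-\pi^g_{tz}|+\frac{2\pi^g_{tz}}D\,\|Q^{g+1}_{tz}-Q^g_{tz}\|_1\Big).
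$$

**Corollary 5.1 (Tracking).** *In this setting (4.1) holds with $\frac{D^2}{2\kappa G}\sum_g\Delta_g$ added to its right side.*

*Proof.* Inequality (4.5) holds with cohort $g$'s function $\Psi_g$. For every $a$ we have $\Psi_{g+1}(a)-\Psi_g(a)\le D^2\Delta_g$. Sum over $g$. ∎

**Corollary 5.2 (Infinite lives).** *If $\beta<1$, agents are impatient, and $\underline c_t=\underline y$, then theorem 4.1 also holds for $T=\infty$.*

*Proof.* The proof bounds the loss relative to any feasible shadow rules that are nondecreasing in wealth and have finite expected utility. Its sums converge because their terms are bounded and discounted. Let the shadows follow the optimal $T'$-period plan and consume their income afterwards. Utility is at most $u(\bar RD+\bar y)$ in every period, and consuming income gives at least $u(\underline y)$. So the shadows' expected utility tends to $V^*$ as $T'\to\infty$. ∎

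### 5.2 General concave programs

With several stocks there is no natural ranking of agents. However, pairing wealth and targets in the same order maximizes current total utility $\sum_r u(w_r-a_r)$, and this description carries over to any dimension.

Let an agent choose stocks $x_t\in[0,1]^d$ after observing $z_t$, with $x_0$ given, to maximize

$$
E\sum_{t=1}^T\beta^{t-1}F_t(x_{t-1},x_t,z_t).
$$

All uncertainty now comes from the $K$-state Markov chain $z_t$, with transition probabilities $\Gamma_t$. Cohorts, $V^*$ and $\ell_g$ are defined as before.

**Assumption B.** Each $F_t(\cdot,\cdot,z)$ is concave and continuously differentiable on $[0,1]^{2d}$, with values in $[0,1]$. Its partial derivatives are bounded in absolute value by $1$ and are $1$-Lipschitz.

For concave payoffs with Lipschitz gradients, these bounds only fix the origin and unit of utility.

Fix $\epsilon\in(0,1/4]$ and let $X_\epsilon=[\epsilon/4,1-\epsilon/4]^d$. The advice for age $t$ is now a list of $N$ points of $X_\epsilon$, each labelled with a state. The first cohort's advice is arbitrary.

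**Matching.** Agents are matched one-to-one with pieces of advice, and each adopts her piece as $x^i_t$. Consider the matchings that give as many agents as possible a label equal to their own state. Among these, the cohort uses one that maximizes current utility $\sum_iF_t(x^i_{t-1},x^i_t,z^i_t)$, with ties broken by a fixed rule. This is a static assignment problem (Shapley and Shubik, 1971) and involves no view of the future.

**Advising.** Agent $i$ computes her regret

$$
\delta^i_t=\nabla_2F_t(x^i_{t-1},x^i_t,z^i_t)+\beta\nabla_1F_{t+1}(x^i_t,x^i_{t+1},z^i_{t+1}),
$$

where the second term is absent for $t=T$. Writing $x=x^i_t$ and $\delta=\delta^i_t$, she passes on the label $z^i_t$ and the point with coordinates

$$
x_k+\epsilon^2\big[x_k(1-x_k)\,\delta_k+\epsilon\,(1-2x_k)\big],\qquad k=1,\dots,d. \tag{5.1}
$$

This is a replicator step with a small pull towards the center. It stays in $X_\epsilon$.

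**Theorem 5.3.** *There is a constant $C$, depending only on $d$, such that under assumption B, if $N\ge K^2\epsilon^{-12d-8}$, every cohort following this scheme satisfies*

$$
\ell_g\le e^{-4\epsilon^3(g-1)}+C\,\epsilon\log(1/\epsilon).
$$

The proof is in the appendix. A new cohort could nearly reproduce the joint pattern of states and choices of the old one, with each choice improved by regret. The matching it actually uses does at least as well. Its myopia costs almost nothing later, because every matching hands the same collection of stocks to the next age.

The required population is very large, and I have not tried to reduce it. But it does not depend on $T$, whereas the number of possible life histories grows like $K^T$.

Assumption B asks for finite payoffs on the whole cube, which appears to exclude the constraint $c_t>0$. That constraint can nevertheless be handled exactly. Take the model of section 2 with $d$ assets, so that

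$$
s_t\in[0,D]^d,\qquad w_t=R_t\cdot s_{t-1}+y_t,\qquad c_t=w_t-\mathbf 1\cdot s_t .
$$

Let $u$ be twice continuously differentiable, and let $y_t$ and $R_t\in[0,\bar R]^d$ be functions of age and $z_t$. Choose floors that satisfy (3.1) for each asset. Let $u_t:\mathbb R\to\mathbb R$ equal $u$ above $\underline c_t$ and its tangent line at $\underline c_t$ below. Set $x_0=0$ and

$$
F_t(x,x',z)=u_t\big(y_t(z)+D\,R_t(z)\cdot x-D\,\mathbf 1\cdot x'\big),
$$

omitting the term in $x'$ at age $T$. Normalize utility so that assumption B holds.

Agents run the scheme with these payoffs and treat $Dx_t$ as a *planned* portfolio. At ages $t<T$ they actually hold $s_t=\theta Dx_t$, where $\theta\in[0,1]$ is the largest number that leaves $c_t\ge\underline c_t$.

**Corollary 5.4 (Portfolio choice).** *In these units, and with $N\ge K^2\epsilon^{-12d-8}$, the loss from actual consumption satisfies the bound of theorem 5.3.*

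*Proof.* Since $u_t\ge u$, the optimum of the planned problem is at least the true optimum. It suffices to show that expected actual utility is at least expected planned utility.

Let $e_t=Dx_t-s_t\ge0$ for $1\le t<T$, and $e_0=e_T=0$. Planned consumption is $c_t+R_t\cdot e_{t-1}-\mathbf 1\cdot e_t$. The slope of $u_t$ is at most $u'(\underline c_t)$, with equality below $\underline c_t$, and $e_t\ne0$ only if $c_t=\underline c_t$. Hence

$$
F_t(x_{t-1},x_t,z_t)\le u(c_t)+u'(\underline c_t)\,(R_t\cdot e_{t-1}-\mathbf 1\cdot e_t).
$$

By (3.1), the expected discounted sum of the last terms is at most zero. ∎

## 6 Conclusions

In the problems studied here, near-rational behavior over the life cycle does not require anyone to solve a dynamic program or even to represent its solution. It is enough that people take targets from predecessors in a similar position and pass them on corrected by their own regret. For agent based models with one asset, this gives a household sector that needs only sorting, pooling and one update per agent, and that comes with a welfare guarantee relative to full rationality.

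The results have limits. The learning is done by society, and early cohorts may fare badly. Preferences are common, prices are exogenous, and there are no random aggregate shocks. Theorem 4.1 controls averages over cohorts, while theorem 5.3 controls every cohort at the cost of smoothness and a much larger population. I do not claim that either rate is optimal. Whether such societies converge when their own saving moves prices remains open.

## Appendix

### A Proofs

**Lemma A.1.** *Consider one group at an age $t<T$ in the scheme of section 3. Put $\hat s=w-\hat c$ and $\lambda_r=u'(c_r)$.*

*(i) The vectors $\hat s$ and $s$ are nondecreasing in rank, with entries in $[0,D]$. Members with equal wealth consume the same amount.*

*(ii) For every nonincreasing vector $q$, $\sum_rq_r(\hat s_r-a_r)\ge0$. Equality holds for $q=\lambda$.*

*(iii) Fix the members and the advice. Let $w,w'$ be two wealth vectors indexed by person, and let $\lambda,\lambda'$ be the resulting marginal utilities. Then $\sum_i(\lambda_i-\lambda_i')(w_i-w_i')\le0$.*

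*Proof.* Let $A_r=\sum_{j\le r}(\hat s_j-a_j)$. This is the gap between the partial sums of $w-a$ and their greatest convex minorant. So $A_r\ge0$ and $A_0=A_n=0$, and $A_r=0$ whenever $\hat c_r<\hat c_{r+1}$.

(i) If $\hat c_r=\hat c_{r+1}$, then $\hat s_r\le\hat s_{r+1}$ because $w_r\le w_{r+1}$. Otherwise $A_r=0$, which implies $\hat s_r\le a_r\le a_{r+1}\le\hat s_{r+1}$. Similarly $\hat s_1\ge a_1\ge0$ and $\hat s_n\le a_n\le D$.

The claims about $s$ follow from $s_r=\min\{\hat s_r,w_r-\underline c_t\}$ and $w_r\ge\underline y\ge\underline c_t$. Since $\hat c$ and $\hat s$ are both nondecreasing and sum to $w$, a tie in $w$ forces a tie in $\hat c$.

(ii) Summation by parts gives

$$
\sum_rq_r(\hat s_r-a_r)=\sum_{r<n}A_r(q_r-q_{r+1})\ge0 .
$$

If $\lambda_r\ne\lambda_{r+1}$, then $\hat c_r<\hat c_{r+1}$ and so $A_r=0$. This gives equality for $q=\lambda$.

(iii) Let $\lambda_{[r]}$ be the entries of $\lambda$ in decreasing order and $\hat s'_{(r)}$ those of $\hat s'$ in increasing order. By (i), (ii) and the rearrangement inequality,

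$$
\sum_i\lambda_i\hat s_i=\sum_r\lambda_{[r]}a_r\le\sum_r\lambda_{[r]}\hat s'_{(r)}\le\sum_i\lambda_i\hat s'_i .
$$

Exchange the roles of $w$ and $w'$ and add, to get $\sum_i(\lambda_i-\lambda'_i)(\hat s_i-\hat s'_i)\le0$. Also $(\lambda_i-\lambda'_i)(\hat c_i-\hat c'_i)\le0$ for each $i$, because $\lambda_i$ is a nonincreasing function of $\hat c_i$. Adding these inequalities proves the claim. ∎

**Lemma A.2.** *Inequality (4.2) holds for every group with $t<T$.*

*Proof.* Condition on $\mathcal F_t$. This fixes the cohort's current states and the advice it will receive at age $t+1$. For a hypothetical vector $x\in[0,D]^N$ of savings at age $t$, let $q_i(x)$ be the resulting conditional expectation of $\beta R^i_{t+1}\lambda^i_{t+1}$.

Group membership at age $t+1$ does not depend on $x$. Replacing $x$ by $x'$ changes the wealth of agent $i$ by $R^i_{t+1}(x'_i-x_i)$. Sum lemma A.1(iii) over the groups at age $t+1$ and take expectations:

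$$
\sum_i\big(q_i(x)-q_i(x')\big)(x_i-x'_i)\le0 . \tag{A.1}
$$

For $t+1=T$ this follows directly from the concavity of $u$.

Let $i$ and $j$ be in the same group at age $t$. Take $x=s$, the actual savings, and let $x'$ be $s$ with entries $i$ and $j$ exchanged. The next shocks of $i$ and $j$ are exchangeable, and by lemma A.1(i) consumption does not depend on names. Hence $q_i(x')=q_j(s)$ and $q_j(x')=q_i(s)$.

If $s_i=s_j$, this gives $q_i(s)=q_j(s)$. If $s_i<s_j$, then (A.1) gives $q_i(s)\ge q_j(s)$. Thus $q=q(s)$ is nonincreasing in rank within the group, and lemma A.1(ii) yields

$$
\sum_r(q_r-\lambda_r)(\hat s_r-a_r)\ge0 .
$$

If $s_r\ne\hat s_r$, then $s_r<\hat s_r$ and $\lambda_r=u'(\underline c_t)$. Consumption at age $t+1$ is at least $\underline c_{t+1}$, so (3.1) gives $q_r\le\lambda_r$. Hence $(q_r-\lambda_r)(s_r-\hat s_r)\ge0$ for every $r$. Add these inequalities to the previous one and note that $q_r-\lambda_r=E[\delta_r\mid\mathcal F_t]$. ∎

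**Proof of theorem 5.3.** Throughout, $C$ denotes constants that depend only on $d$. Put

$$
v(\xi)=\xi(1-\xi),\qquad b=\log v,\qquad B(x)=\sum_kb(x_k).
$$

For a quantity $f^i_t$ defined on cohort $g$, write

$$
\mathbb A_g[f]=\frac1H\sum_{t=1}^T\beta^{t-1}E\,\frac1N\sum_if^i_t .
$$

Let $F^i_t$, $\nabla_1F^i_t$ and $\nabla_2F^i_t$ be evaluated along the life of agent $i$. Define $\Theta_g=\mathbb A_g[F+\epsilon B(x)]$. The plan is to show that $\Theta_g$ increases whenever $\ell_g$ is large.

*Step 1: the update.* We have $|\delta_k|\le2$. For fixed $\delta_k$, expression (5.1) is increasing in $x_k$. Its bracket is positive at $x_k=\epsilon/4$ and negative at $x_k=1-\epsilon/4$. So advice stays in $X_\epsilon$, where $|b'|\le4/\epsilon$ and $0\le-B\le d\log(8/\epsilon)$.

For cohort $g$ define

$$
p^i_t=\nabla_2F^i_t+\epsilon\nabla B(x^i_t),\qquad r^i_t=\beta\nabla_1F^i_{t+1},\qquad\gamma^i_t=p^i_t+r^i_t,
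$$

with $r^i_T=0$. The coordinates of $p$ and $\gamma$ are bounded by $5$ and $6$ in absolute value. The advice passed on is $x^i_t+h^i_t$, where $h_k=\epsilon^2v(x_k)\gamma_k$.

Both $|h_k|/x_k$ and $|h_k|/(1-x_k)$ are at most $6\epsilon^2<1/2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$
B(x+h)\ge B(x)+\nabla B(x)\cdot h-C\epsilon^4. \tag{A.2}
$$

*Step 2: cells.* Let $x^{*i}_t$ be a fixed optimal plan, evaluated on the shocks of agent $i$. The vector $(x^i_t,x^{*i}_t,p^i_t)$ lies in $[0,1]^{2d}\times[-5,5]^d$. Divide this set into cubes of side at most $\epsilon^4$.

At age $t\ge1$, put two members of cohort $g$ in the same *cell* if they have the same state and their vectors lie in the same cube. This partition is $\mathcal F_t$-measurable and has at most $M=CK\epsilon^{-12d}$ cells. At age $0$ use a single cell and set $h^i_0=0$.

A bar denotes the average over an agent's cell at the age in question. The cells are used only in the proof. The assumption on $N$ gives $\sqrt{KM/N}\le C\epsilon^4$.

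*Step 3: a matching available to the next cohort.* Fix $t\ge1$. Call *heir $j$* the member of cohort $g+1$ who took agent $j$'s advice at age $t-1$. For $t=1$, assign heirs by name. Heir $j$ enters age $t$ with stocks $x^j_{t-1}+h^j_{t-1}$.

Call her *mismatched* if her state at age $t-1$ differs from $z^j_{t-1}$. The number of mismatched heirs is $\frac12\sum_z|n_z-n'_z|$, where $n_z$ and $n'_z$ count the members of the two cohorts in state $z$ at that age. These counts have the same binomial law. So the expected number of mismatched heirs is at most $\sum_z\sqrt{NP(z_{t-1}=z)}\le\sqrt{KN}$.

Let $\mathcal G$ be generated by all shocks of cohorts up to $g$ and the shocks of cohort $g+1$ up to age $t-1$. If heir $j$ is not mismatched, let $\zeta_j$ be her state at age $t$. If she is, let $\zeta_j$ be a fresh draw from $\Gamma_t(\cdot\mid z^j_{t-1})$. Given $\mathcal G$, the $\zeta_j$ are independent, and they are identically distributed within each age-$(t-1)$ cell.

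For each such cell $A$ and each state $z$, choose uniformly at random a largest pairing between the heirs $\{j\in A:\zeta_j=z\}$ and the elders $\{i\in A:z^i_t=z\}$. This pairing has two properties.

First, its law given $\mathcal G$ is invariant under permutations of the heirs within a cell. So, given $\mathcal G$ and given that elder $i$ is paired, her partner is uniformly distributed on her cell.

Second, few elders are left out. Given cohort $g$'s $\mathcal F_{t-1}$, the sizes of the two sets are both binomial with parameters $|A|$ and $\Gamma_t(z\mid z_A)$, where $z_A$ is the state of the cell. The number of unpaired elders is half the sum of the absolute differences in size. Its expectation is therefore at most

$$
E\sum_{A}\sum_z\sqrt{|A|\,\Gamma_t(z\mid z_A)}\le E\sum_A\sqrt{K|A|}\le\sqrt{KMN}.
$$

Delete the pairs that contain a mismatched heir. Give each remaining paired heir the age-$t$ advice of her partner, whose label equals her state. Complete this partial matching within each state as far as possible, and then arbitrarily. The result has the largest possible number of correct labels, so it is among the matchings over which cohort $g+1$ maximizes.

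Let $\Phi_t$ be the total utility of cohort $g+1$ at age $t$. Since $0\le F_t\le1$,

$$
\Phi_t\ge\sum_{(j,i)}F_t\big(x^j_{t-1}+h^j_{t-1},\,x^i_t+h^i_t,\,z^i_t\big)-\#\{\text{mismatched heirs}\},
$$

where the sum is over all pairs before deletion.

In each pair, $x^j_{t-1}$ and $x^i_{t-1}$ differ by at most $\epsilon^4$ in every coordinate, and all steps $h$ have size at most $C\epsilon^2$. By assumption B, each summand is at least

$$
F^i_t+\nabla_1F^i_t\cdot h^j_{t-1}+\nabla_2F^i_t\cdot h^i_t-C\epsilon^4 .
$$

Take expectations. By the first property, $h^j_{t-1}$ can be replaced by $\bar h^i_{t-1}$. By the second, including the bounded terms of the unpaired elders changes the expected sum by at most $C\sqrt{KMN}$. Hence

$$
\frac{E\Phi_t}N\ge E\,\frac1N\sum_i\big[F^i_t+\nabla_1F^i_t\cdot\bar h^i_{t-1}+\nabla_2F^i_t\cdot h^i_t\big]-C\epsilon^4. \tag{A.3}
$$

*Step 4: improvement.* Each piece of advice is used exactly once, so the sum of $B$ over cohort $g+1$ at age $t$ is $\sum_iB(x^i_t+h^i_t)$. Combine (A.2) and (A.3), and sum over ages with weights $\beta^{t-1}/H$:

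$$
\Theta_{g+1}\ge\Theta_g+\mathbb A_g\big[p\cdot h+r\cdot\bar h\big]-C\epsilon^4 .
$$

Within a cell, each coordinate of $p$ and $x$ varies by at most $\epsilon^4$. So the cell average of $p\cdot h+r\cdot\bar h$ is within $C\epsilon^4$ of $\bar\gamma\cdot\bar h$. Likewise, $\bar h_k$ is within $C\epsilon^4$ of $\epsilon^2v(x_k)\bar\gamma_k$ for the stocks $x$ of any member of the cell. Therefore

$$
\Theta_{g+1}\ge\Theta_g+\epsilon^2S_g-C\epsilon^4,\qquad S_g\equiv\mathbb A_g\Big[\sum_kv(x_k)\,\bar\gamma_k^2\Big]. \tag{A.4}
$$

*Step 5: a large loss implies a large improvement.* Apply the concavity of each $F_t$ along each life, and use $x^{*}_0=x_0$. This gives

$$
\ell_g\le\mathbb A_g\big[\delta\cdot(x^*-x)\big]=\mathbb A_g\big[(\gamma-\epsilon\nabla B(x))\cdot(x^*-x)\big].
$$

Since $x^*-x$ varies by at most $2\epsilon^4$ per coordinate within a cell, replacing $\gamma$ by $\bar\gamma$ changes the right side by at most $C\epsilon^4$.

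For $\xi\in(0,1)$, $\xi^*\in[0,1]$ and any real $y$,

$$
\big(y-\epsilon b'(\xi)\big)(\xi^*-\xi)\le\frac{v(\xi)\,y^2}{4\epsilon}+\epsilon .
$$

To see this, note that the left side is affine in $\xi^*$. At $\xi^*=1$ it equals $y(1-\xi)-\epsilon(1-\xi)/\xi+\epsilon$, and the claim follows from the inequality of arithmetic and geometric means. The case $\xi^*=0$ is symmetric. Applying this to each coordinate,

$$
\ell_g\le\frac{S_g}{4\epsilon}+C\epsilon. \tag{A.5}
$$

*Step 6: conclusion.* Let $m_g=V^*/H-\Theta_g$. The bounds on $B$ in step 1 give

$$
\ell_g\le m_g\le\ell_g+C\epsilon\log(1/\epsilon).
$$

With (A.4) and (A.5), this yields

$$
m_{g+1}\le(1-4\epsilon^3)\,m_g+C\epsilon^4\log(1/\epsilon).
$$

Iterating, and using $\ell_1\le1$,

$$
\ell_g\le m_g\le e^{-4\epsilon^3(g-1)}+C\epsilon\log(1/\epsilon).\qquad∎
$$
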